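# Rewiring a Few Connections Reveals Unchanged Ones: Minimax Estimation of Causal Responses in Dense Linear Time Series Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain stimulation can change a few connections of a network that is dense, partly recorded, and driven by unknown correlated inputs. Designing the next stimulation requires knowing the connections that did not change, and these cannot be identified from one condition. We show that a sparse change makes some of them estimable at the parametric rate.

We consider two stable linear networks with geometrically decaying dependence and a common input spectrum. They differ only in the outgoing connections of at most $s$ unknown recorded nodes. Each is recorded at $p$ nodes for $n\gtrsim(s+\log np)\log^2(np)$ time steps. Suppose that the only change at one of these nodes is a change of size $d$ in its lag-one connection to a recorded node $k$. Then a polynomial-time method estimates each lag-one connection from $k$ to a recorded node at the rate
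$$\min\{1,\ |d|^{-1}(n^{-1/2}+s\log(np)/n)\}.$$
This rate is minimax when $p\ge\max(s^{2+\delta},n^\delta)$ for a fixed $\delta>0$. When $s$ is below $\sqrt n$ by logarithmic factors, we also obtain confidence sets, and we estimate the response to an input at $k$ at any frequency at the rate $|d|^{-1}\sqrt{\log n/n}$. The latter is minimax for $|d|\ge n^{-1/4}$. Neither network needs to be sparse, and the number of hidden nodes is unrestricted.

## 1 INTRODUCTION

Stimulation experiments in neuroscience aim to move a brain network toward a desired state (Bloch et al., 2022). The usual statistical analysis compares the network before and after stimulation. Hellstern et al. (2024) estimate the difference of the two inverse spectral densities, assuming only that this difference is sparse. Tugnait (2025) treats a related problem, and Hellstern et al. (2026) add confidence intervals, using a sparse estimate of an inverse Hessian. Wang et al. (2021) estimate the difference of two autoregressive transition matrices. For regression with dense coefficients, Gao and Wang (2022) and Cho et al. (2024) give methods for sparse differences.

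These methods treat the shared network as a nuisance. Yet the shared network determines how a local change spreads, and hence what the next stimulation will do. It is hard to learn for two reasons. Unrecorded neurons and common inputs confound its connections. It is also dense, so sparse regression does not apply when $p\gg n$.

It is classical that a change of regime can remove confounding. Switching between feedback laws can identify a plant in closed loop (Söderström et al., 1976), and structural breaks can act as instruments (Magnusson and Mavroeidis, 2014). Networks can also be identified from measured excitations (Hendrickx et al., 2018) or from shifts in their inputs (Rothenhäusler et al., 2015). These works do not give estimation rates for a dense network with $p\gg n$, when the inputs are unchanged and the changes occur at unknown places.

In this paper we give such rates. A changed connection from $j$ to $k$ feeds the past of node $j$ into node $k$, and the rest of the network responds through its unchanged connections. We estimate this response at every lag and frequency, although it is dense and the signal that produces it is endogenous. When this is the only change at $j$, we obtain the outgoing connections of $k$, confidence sets for them, and predictions for untried changes into $k$. Lower bounds show that the rates for the connections and the frequency response are optimal in the ranges stated in the abstract. To our knowledge, no earlier method estimates the connections of a dense, confounded dynamic network when $p\gg n$ and no external input is applied.

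**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^*$ for the conjugate transpose, and $\mathsf B$ for the backshift. The constants $C,c>0$ depend only on the parameters $K,\rho$ introduced below.

A *filter* is a square-summable sequence $u=(u_0,u_1,\dots)$ of vectors in $\mathbb R^p$. It maps a series $x$ to $\sum_h u_h^Tx_{t-h}$. Let $u_{(k)}$ collect the coefficients of node $k$ over all lags, and set
$$\|u\|_{2,1}=\sum_k\|u_{(k)}\|,\qquad \|u\|_{2,\infty}=\max_k\|u_{(k)}\|,\qquad \|u\|_{\rm lag}=\sum_h\|u_h\|.$$
The shift is $Su=(0,u_0,u_1,\dots)$. The basis vector $e_i$ also denotes the filter $(e_i,0,\dots)$.

## 2 METHOD

**(A) Inputs.** In condition $l\in\{1,2\}$, a network of $P\ge p$ nodes is the stationary causal solution of
$$X_{l,t}=\sum_{h\ge1}A_{l,h}X_{l,t-h}+\eta_{l,t}.$$
We observe the first $p$ coordinates $x_{l,t}$ for $t=1,\dots,n$, independently in the two conditions. Put
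$$\mathcal A_l(z)=I-\sum_{h\ge1}A_{l,h}z^h,\qquad G_l(z)=\mathcal A_l(z)^{-1}=\sum_{h\ge0}G_{l,h}z^h,\qquad D(z)=\mathcal A_1(z)-\mathcal A_2(z).$$
Our targets belong to the baseline network: the lag-one connections $A=A_{1,1}$ and the transfer function $G=G_1$. The entry $G_{ik}$ is the response of node $i$ to an input at node $k$.

**Assumption 1.** For some $K\ge1$ and $0<\rho<1$, $\|A_{l,h}\|\le K\rho^h$ and $\|G_{l,h}\|\le K\rho^h$ for all $l,h$.

**Assumption 2.** The nonzero columns of $D(z)$ lie in an unknown set $J$ of recorded nodes, the *sources*, with $|J|\le s$ and $1\le s\le p$.

Assumption 3, stated in Appendix B, concerns the inputs. They have the same nondegenerate spectral density in both conditions, and they are Lipschitz functions of Gaussian innovations with geometrically decaying memory. They may be nonlinear, non-Gaussian, and correlated across nodes and time.

**(B) The Response Matrix.** Let $R(z)=\sum_{h\ge1}R_hz^h$ be the upper left $p\times p$ block of $G(z)D(z)$. Appendix A.1 shows that the recorded spectral densities satisfy
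$$f_1(\lambda)=(I-R(z))\,f_2(\lambda)\,(I-R(z))^*,\qquad z=e^{-\mathrm i\lambda}.\tag{1}$$
Only $s$ columns of $R$ are nonzero, but these columns may be dense.

We say that $j$ *probes* a recorded node $k$ with strength $d\ne0$ if $D(z)e_j=dz\,e_k$. The changes at the other sources are unrestricted. In that case, for every recorded $i$,
$$R_{ij}(z)=dz\,G_{ik}(z),\qquad R_{1,kj}=d,\qquad R_{2,ij}=dA_{ik}.\tag{2}$$
It therefore suffices to estimate entries of $R$.

**(C) Learning Filters in Each Condition.** Let
$$L=\lceil C_0\log(np)\rceil,\qquad H=\lceil C_1\log n\rceil,\qquad N=\lfloor n/(12L)\rfloor,\qquad \epsilon=N^{-1/2},$$
where $C_0$ is large enough that $2H\le L$. Let $\Sigma_l$ be the covariance operator of $(x_{l,t},x_{l,t-1},\dots)$. With $\mathbf x_{l,t}=(x_{l,t},\dots,x_{l,t-2L})$, form the block estimates
$$\hat\Sigma_l^{(m)}=\frac1L\sum_{t=4Lm-L+1}^{4Lm}\mathbf x_{l,t}\mathbf x_{l,t}^T,\qquad m=1,\dots,3N.$$

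Fix recorded nodes $i,j$. On the first $N$ blocks, the sequential algorithm of Appendix A.2 computes filters satisfying
$$\Sigma_1u^{(g)}\approx(S^T)^g\Sigma_1e_i\quad(1\le g\le H),\qquad \Sigma_2v^{(g)}\approx S^ge_j\quad(0\le g<H).\tag{3}$$
The first family consists of multistep predictors, as in local projections (Jordà, 2005). The exact solutions of (3) are dense, and we do not try to estimate them. We only need small residuals in the population equations.

Set $u^{(0)}=e_i$ and $v^{(-1)}=0$. For $0\le g<H$, define
$$a^{(g)}=u^{(g)}-Su^{(g+1)},\qquad b^{(g)}=v^{(g)}-Sv^{(g-1)}.$$
These filters produce signals nearly uncorrelated with the past, in conditions 1 and 2 respectively.

**(D) Transporting the Filters.** A small correction on the sources makes such a filter work in the other condition. Let $\tilde\Sigma_l$ average the second $N$ blocks. Compute $\hat a^{(g)}=a^{(g)}+\hat\beta$, where
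$$\hat\beta\in\arg\min_{\beta\text{ on lags }1,\dots,L}\ \tfrac12(a^{(g)}+\beta)^T\tilde\Sigma_2(a^{(g)}+\beta)+\tau\|\beta\|_{2,1},\qquad\tau=C_3\epsilon.\tag{4}$$
Compute $\hat b^{(g)}$ from $b^{(g)}$ and $\tilde\Sigma_1$ in the same way, and put $\hat v^{(r)}=\sum_{g=0}^rS^{r-g}\hat b^{(g)}$. Sparse corrections of this kind are used in transfer learning (Bastani, 2021; Li et al., 2022).

**(E) Output.** Let $\hat\Sigma_l$ average the last $N$ blocks. For $1\le h\le H$, define
$$\hat R_{h,ij}=\sum_{\substack{g,r\ge0\\ g+r=h-1}}\Big\{(S^{r+1}e_j)^T(a^{(g)}-\hat a^{(g)})+(Sv^{(r)})^T\hat\Sigma_2\hat a^{(g)}-(S\hat v^{(r)})^T\hat\Sigma_1a^{(g)}\Big\}.\tag{5}$$
Following (2), set
$$\hat A_{ik}=\frac{\hat R_{2,ij}}{\hat R_{1,kj}},\qquad \hat G_{ik}(z)=\frac{\sum_{h=1}^H\hat R_{h,ij}z^{h-1}}{\hat R_{1,kj}}.$$
Both ratios are projected onto the disc of radius $K'=K/(1-\rho)$, and are set to zero if the denominator vanishes.

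The method runs in polynomial time. Its tuning constants depend only on $K$ and $\rho$, and it does not use $s$, $J$ or $d$.

## 3 THEORY

We first describe what a collection of experiments can identify.

**Theorem 1.** *Under Assumptions 1–3, $f_1$ and $f_2$ determine $R$.*

*Suppose further that the baseline is compared with finitely many conditions, each obtained by changing lag-one connections among recorded nodes. Let $\mathcal V\subseteq\mathbb R^p$ be the span of the columns of all these changes.*

1. *If $v\in\mathcal V$, the spectral densities determine the recorded part of $G(z)v$.*
2. *If $v\in\mathbb R^p\setminus\mathcal V$, there is another system with the same changes and the same sample paths in every condition, but a different recorded part of $Av$. It satisfies the assumptions with a possibly larger $K$.*

In particular, the baseline alone identifies no column of $A$. Theorem 1 is a network version of the classical principle recalled in Section 1. Our main result is that this principle survives in high dimensions. From now on we assume, for a sufficiently large $C$, that
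$$n\ge C(s+L)L^2.\tag{6}$$
For $1\le\ell\le L$, define
$$r_n(\ell)=\sqrt{\frac\ell n}+\frac{sL}n,\qquad r_n'(\ell)=\sqrt{\frac{\ell H}n}+\frac{sLH^3}n.$$

**Theorem 2.** *Suppose Assumptions 1–3 and (6) hold, and that $j$ probes $k$ with strength $d$. For every recorded $i$, frequency $\lambda$ and $1\le\ell\le L$, with probability at least $1-Ce^{-\ell}-(np)^{-4}$,*
$$|\hat A_{ik}-A_{ik}|\le C\min\Big\{1,\frac{r_n(\ell)}{|d|}\Big\},\qquad
|\hat G_{ik}(e^{-\mathrm i\lambda})-G_{ik}(e^{-\mathrm i\lambda})|\le C\min\Big\{1,\frac{r'_n(\ell)}{|d|}\Big\}.$$
*With $\ell=L$, these bounds hold simultaneously for all $i$, all $\lambda$ and all probing pairs, with probability at least $1-(np)^{-3}$.*

The bounds do not involve the number of hidden nodes or the degrees in either network. The next result shows that they are sharp.

**Theorem 3.** *Let $K\ge K_0(\rho)$, $p\ge4$, $s\le p-2$ and $0<|d|\le1$, and assume (6). Fix distinct recorded nodes $i,j,k$. Consider all systems satisfying Assumptions 1–3 in which $j$ probes $k$ with strength $d$.*

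1. *For every estimator of $A_{ik}$, there is such a system under which, with probability at least $1/3$, the error is at least*
$$c\min\Big\{1,\ \frac1{|d|}\Big(\frac1{\sqrt n}+\frac{s\log(1+p/s^2)}n\Big)\Big\}.$$
2. *If $|d|\ge n^{-1/4}$, the same holds for $G_{ik}(e^{-\mathrm i\lambda})$ at every $\lambda$, with the bound $c|d|^{-1}\sqrt{\log n/n}$.*

When $p\ge\max(s^{2+\delta},n^\delta)$, the minimax rate for an unchanged connection is therefore
$$\min\{1,\ |d|^{-1}(n^{-1/2}+s\log p/n)\},$$
up to constants that also depend on $\delta$. When $sLH^{5/2}\le\sqrt n$ and $|d|\ge n^{-1/4}$, the minimax rate for the frequency response is $|d|^{-1}\sqrt{\log n/n}$.

Theorem 2 follows from a result on $R$ that needs no probing assumption. For recorded $i,j,k$ and real weights, let
$$\theta=\sum_{h=1}^H(\psi_hR_{h,ij}+\psi'_hR_{h,kj}),\qquad \|\psi\|^2=\sum_h(\psi_h^2+\psi_h'^2),\qquad B_\psi=\sum_hh^2(|\psi_h|+|\psi_h'|).$$
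Let $\hat\theta$ be the plug-in estimate from (5). Let $Y_m$ be its value when $\hat\Sigma_l$ is replaced by $\hat\Sigma_l^{(2N+m)}$, so that $\hat\theta=N^{-1}\sum_{m=1}^NY_m$. Put
$$\hat\sigma^2=\max\Big\{n^{-1},\ N^{-2}\sum_m(Y_m-\hat\theta)^2\Big\}.$$

**Theorem 4.** *Suppose Assumptions 1–3 and (6) hold.*

1. *For $1\le\ell\le L$, with probability at least $1-2e^{-\ell}-(np)^{-4}$,*
$$|\hat\theta-\theta|\le C\|\psi\|\sqrt{\ell/n}+CB_\psi\,sL/n.$$
2. *Along any sequence of systems with $n\to\infty$, $\|\psi\|\le1$ and $B_\psi sL=o(\sqrt n)$, we have $\hat\sigma=O_P(n^{-1/2})$ and*
$$\liminf\mathbb P\big(|\hat\theta-\theta|\le z_{\alpha/2}\hat\sigma\big)\ge1-\alpha,$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.*

The proofs are in Appendices C and D. Two intermediate results explain the rate. Lemma 3 solves the population equations (3) to accuracy $\sqrt{L/n}$ with no sparsity. Lemma 4 transports the resulting filters with error $s\sqrt{L/n}$ in the dual norm. The bias of (5) is a sum of products of these two errors.

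Formula (5) has the form of a debiased estimator (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The usual analysis does not apply here, because neither the regression coefficients nor the debiasing directions can be estimated, and the residuals are not independent of the regressors.

## 4 APPLICATION TO STIMULATION EXPERIMENTS

Hellstern et al. (2024) model a micro-electrocorticography experiment by a dense first-order autoregression with standard normal errors. Stimulation changes one coefficient, say from $j$ to $k$, by an amount $d$. They leave open how this changes the spectral density.

Equation (1) answers that question, with $R(z)=dz\,G(z)e_ke_j^T$. The undirected differential network is not sparse in this model, since
$$(f_1^{-1}-f_2^{-1})_{ij}=-2\pi dA_{ki}\qquad\text{for all }i\notin\{j,k\}.$$
In our terms, however, $s=1$ and $j$ probes $k$. Under Assumption 1, Theorem 2 recovers the response of the whole array to site $k$. It continues to do so when hidden nodes and correlated inputs are added.

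The first consequence is a confidence set that stays valid when the change is weak, in the manner of Anderson and Rubin (1949).

**Corollary 1.** *In the setting of Theorem 2, suppose $sL=o(\sqrt n)$. Let $\mathcal C$ consist of those $\vartheta\in[-K',K']$ for which the interval of Theorem 4 for $(R_{2,ij}-\vartheta R_{1,kj})/\sqrt{1+K'^2}$ contains zero. Then $\mathcal C$ has asymptotic coverage at least $1-\alpha$ for $A_{ik}$, and diameter $O_P(|d|^{-1}n^{-1/2})$.*

*If $sLH^{5/2}=o(\sqrt n)$, the same construction gives sets of diameter $O_P(|d|^{-1}\sqrt{\log n/n})$ for the real and imaginary parts of $G_{ik}(e^{-\mathrm i\lambda})$.*

The second consequence is a prediction for an experiment that has not been run.

**Corollary 2.** *In the setting of Theorem 2, form a third condition by adding a given amount $d'$ to the baseline lag-one connection from a recorded node $j'$ to $k$. Suppose Assumptions 1 and 3 hold for it. Let $\mathbf g$ be the recorded part of $G(z)e_k$. Then*
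$$f_3=Tf_1T^*,\qquad T=I+\frac{d'z}{1-d'z\,\mathbf g_{j'}}\,\mathbf g\,e_{j'}^T,\qquad z=e^{-\mathrm i\lambda}.$$
*If $r_n'(L)\le c|d|$, a plug-in estimate has error at most $Cr_n'(L)/|d|$ at all entries and frequencies, with probability at least $1-(np)^{-2}$.*

Finally, suppose that at most $p$ experiments, each with at most $s$ sources, together probe every recorded node with strength at least $d_0$ in absolute value. By Theorem 2 and a union bound, all $p^2$ recorded entries of $A$ are estimated with error at most $Cr_n(L)/d_0$, with probability at least $1-(np)^{-2}$.

## 5 DISCUSSION

The results need a linear response, recorded sources, and an unchanged input spectrum. They therefore suit comparisons of resting states before and after stimulation. They do not cover unrecorded input delivered during stimulation, or sensor noise that does not propagate through the network.

A probing pair need not be known in advance. Since $R_1$ is the recorded lag-one change, thresholding $\hat R_1$ finds all such changes larger than $Cr_n(L)$. That a source has no other change remains an assumption.

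Our claims concern rates. The method uses bounds on $K$ and $\rho$, loses a constant factor by splitting the data, and has not been tested numerically. We do not claim that the factor $H^3$ in $r_n'$ is sharp.

## 6 CONCLUSION

In a stable linear network with an unchanged input spectrum, a few changed connections carry information about the dense network around them. A node that is probed reveals its outgoing connections and its frequency response, despite hidden nodes and confounded inputs. For a change of fixed size at a bounded number of sources, a recording whose length is polylogarithmic in $p$ is enough for consistency.

# Appendix

## A ADDITIONAL DETAILS FOR METHODS

### A.1 The Transport Operators

The matrices $I-G_1D=G_1\mathcal A_2$ and $I+G_2D=G_2\mathcal A_1$ are inverse to each other. The columns of $D$ at hidden nodes vanish, so both matrices are block lower triangular. Their upper left blocks, $I-R$ and $I+\tilde R$, are therefore also inverse to each other.

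The process $(I-G_1D)(\mathsf B)X_2=G_1(\mathsf B)\eta_2$ has the autocovariances of $X_1$. Its recorded part is $(I-R(\mathsf B))x_2$, which proves (1).

Put $\rho_1=\sqrt\rho$. Then $\|R_h\|,\|\tilde R_h\|\le C\rho_1^h$. Define
$$(Q_1u)_h=-\sum_{g<h}R_{h-g}^Tu_g,\qquad (Q_2u)_h=\sum_{g<h}\tilde R_{h-g}^Tu_g,\qquad U_l=I+Q_l.$$
With $\bar l=3-l$, we have
$$U_1U_2=U_2U_1=I,\qquad \Sigma_l=U_l^T\Sigma_{\bar l}U_l,\qquad U_lS=SU_l,\qquad S^T\Sigma_lS=\Sigma_l.\tag{7}$$
The last identity is stationarity. The filter $Q_lu$ vanishes at lag zero and outside $J$. Hence
$$\|Q_lu\|\le C\|u\|,\qquad\|Q_lu\|_{2,1}\le C\sqrt s\|u\|,\qquad\|Q_lu\|_{\rm lag}\le C\|u\|_{\rm lag}.\tag{8}$$

### A.2 The Sequential Algorithm

Each equation in (3) has the form $\Sigma w\approx\mathbf c$. The algorithm uses block estimates $\hat{\mathbf c}^{(m)}$, a center $g_0$, and a scale $\varsigma$. Let $\omega\in(\rho_1,1)$ be the constant of Lemma 1.

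- For $u^{(g)}$, take $\hat{\mathbf c}^{(m)}=(S^T)^g\hat\Sigma_1^{(m)}e_i$, $g_0=0$ and $\varsigma=\omega^g$.
- For $v^{(g)}$, take $\hat{\mathbf c}^{(m)}=S^ge_j$, $g_0=g$ and $\varsigma=1$.

Let $W$ multiply lag $h$ by $\omega^{|h-g_0|}$, and write $|u|_W=\|W^{-1}u\|$. Let $\Pi$ project onto lags $0,\dots,L-1$. For filters on these lags, define
$$\Psi(Z)=\sum_{k=1}^p\exp\sqrt{L^2+\|Z_{(k)}\|^2}.$$
Put $\gamma=L/\sqrt N$ and $Z_0=0$. For $m=1,\dots,N$, compute
$$y_m=\nabla\Psi(Z_{m-1}),\qquad w_m=C_2\varsigma\frac{W^2y_m}{\|Wy_m\|},\qquad Z_m=Z_{m-1}+\gamma\,\Pi(\hat{\mathbf c}^{(m)}-\hat\Sigma^{(m)}w_m),$$
with $w_m=0$ if $y_m=0$. The output is $\bar w=N^{-1}\sum_mw_m$.

This is a potential-based approachability scheme (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2003). Making a residual nearly uncorrelated with many features is also the goal of multiaccuracy (Hébert-Johnson et al., 2018). Conjugation by exponential weights goes back to Combes and Thomas (1973).

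The constants are chosen in the order $\omega,C_1,C_2,C_3,C_0$, followed by the constant in (6). We take $C_1$ and $C_0$ large enough that $H\ge2$, $\rho_1^H\le1/n$ and $\omega^{L/2}\le1/n$.

## B FUNCTIONAL DEPENDENCE FRAMEWORK

We use a Lipschitz form of the representation of Wu (2005).

**Assumption 3.** The inputs have mean zero and satisfy $\eta_{l,t}=F_l(\xi_{l,t},\xi_{l,t-1},\dots)$, where the $\xi_{l,t}$ are independent standard Gaussian vectors of any finite dimension and
$$\|F_l(\xi_0,\xi_1,\dots)-F_l(\xi_0',\xi_1',\dots)\|\le K\sum_{h\ge0}\rho^h\|\xi_h-\xi_h'\|.$$
Both inputs have the same spectral density $f_\eta$, and $2\pi f_\eta\succeq K^{-1}I$.

This covers Gaussian linear processes with geometrically decaying coefficients, and contractive nonlinear autoregressions, whenever the spectral lower bound holds. By Assumption 1, $x_{l,t}$ satisfies the same Lipschitz bound with $C\rho_1^h$ in place of $K\rho^h$.

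**Lemma 1** (Covariance bounds). *Let $\Gamma_l(h)=\mathbb E\,x_{l,t+h}x_{l,t}^T$. There are $\kappa>0$ and $\omega\in(\rho_1,1)$, depending only on $K$ and $\rho$, such that for every center $g_0$,*
$$\|\Gamma_l(h)\|\le C\rho_1^{|h|},\qquad 2\kappa I\preceq\Sigma_l\preceq CI,\qquad\|W^{-1}\Sigma_lW-\Sigma_l\|\le\kappa.$$

*Proof.* Let $u$ be a unit vector and $h\ge0$. The conditional mean of $u^Tx_{t+h}$ given the innovations up to time $t$ is a $C\rho_1^h$-Lipschitz function of them. The Gaussian Poincaré inequality and Cauchy–Schwarz give the first bound, and hence $\Sigma_l\preceq CI$.

On the unit circle, $\|\mathcal A_l(z)\|\le1+K'$. So the spectral density of $X_l$ is bounded below, and so is its principal submatrix $f_l$. This gives the lower bound on $\Sigma_l$.

Finally, the Schur test gives
$$\|W^{-1}\Sigma_lW-\Sigma_l\|\le\sum_{h\in\mathbb Z}(\omega^{-|h|}-1)\,C\rho_1^{|h|},$$
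which tends to zero as $\omega\to1$. ∎

Block $m$ uses only times after $4L(m-1)+L$. Replace all innovations up to time $4L(m-1)$ by an independent copy, using a new copy for each block. Call the resulting matrix $\Sigma_l^{\circ(m)}$. Let $\mathcal F_m$ be generated by the innovations up to time $4Lm$ and the first $m$ copies. The matrices $\Sigma_l^{\circ(m)}$ are i.i.d. in $m$, and each is independent of $\mathcal F_{m-1}$.

**Lemma 2** (Concentration of blocks). *For filters $u,v$ on lags $0,\dots,2L$ and $q\ge2$, the variable $u^T(\Sigma_l^{\circ(m)}-\Sigma_l)v$ is centered and*
$$\big\|u^T(\Sigma_l^{\circ(m)}-\Sigma_l)v\big\|_{L^q}\le Cq\,\|u\|\,\|v\|_{\rm lag}/\sqrt L.\tag{9}$$
*With probability at least $1-(np)^{-5}$, $\|\hat\Sigma_l^{(m)}-\Sigma_l^{\circ(m)}\|\le\iota:=(np)^{-10}$ for all $l,m$.*

*Proof.* By Young's inequality, the vector $V$ of all observations in a block is a $C$-Lipschitz function of the innovations. It therefore has Gaussian concentration for Lipschitz functions. For a centered vector with this property, Adamczak (2015) shows that
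$$\mathbb P\big(|V^TMV-\mathbb EV^TMV|>x\big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\|M\|_F^2},\frac x{\|M\|}\Big)\Big\}.$$
The centered quadratic form thus has $L^q$ norm at most $Cq\|M\|_F$. Here $M=L^{-1}T_u^TT_v$, where $T_u$ applies $u$ at the $L$ times of the block. Since $\|T_u\|_F=\sqrt L\|u\|$ and $\|T_v\|\le\|v\|_{\rm lag}$, we obtain (9).

Given the retained innovations, each recorded coordinate is a $C\rho_1^L$-Lipschitz function of the replaced ones. By Gaussian concentration and a union bound, with the stated probability all coordinates are at most $C\sqrt L$ and change by at most $C\rho_1^L\sqrt L$. The matrices then differ by at most $CpL^2\rho_1^L$, which is at most $\iota$ for large $C_0$. ∎

In the proofs we replace $\hat\Sigma_l^{(m)}$ by $\Sigma_l^{\circ(m)}$ whenever they differ by more than $\iota$. This alters the output with probability at most $(np)^{-5}$. The modified matrices are positive semidefinite, $\mathcal F_m$-measurable, and always within $\iota$ of $\Sigma_l^{\circ(m)}$. Errors of order $\iota$ are absorbed into the displayed bounds.

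We use Bernstein's inequality in the following form. Suppose $N$ martingale differences have conditional $L^q$ norms at most $q\sigma$ for all $q\ge2$. Then, for $1\le\ell\le N$, their average exceeds $C\sigma\sqrt{\ell/N}$ in absolute value with probability at most $2e^{-\ell}$.

## C THEORETICAL RESULTS

We first bound the errors of steps (C) and (D). We then expand the estimator and prove the theorems.

**Lemma 3** (Solving the population equations). *The algorithm of Appendix A.2 satisfies $|\bar w|_W\le C_2\varsigma$. With probability at least $1-Ce^{-L}$,*
$$\|\mathbf c-\Sigma\bar w\|_{2,\infty}\le C\epsilon.$$

*Proof.* The first claim holds because $|w_m|_W\le C_2\varsigma$ for every $m$.

*Drift.* By Lemma 1, both kinds of target satisfy $|\mathbf c|_W\le C'\varsigma$ for a constant $C'$. Take $C_2=(C'+1)/\kappa$, and put $\mu_m=\Pi(\mathbf c-\Sigma w_m)$. Then $|\mu_m|_W\le C\varsigma$. Lemma 1 also gives
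$$y_m^T\Sigma W^2y_m=(Wy_m)^TW^{-1}\Sigma W(Wy_m)\ge\kappa\|Wy_m\|^2.$$
Therefore
$$y_m^T\mu_m\le\|Wy_m\|\,(|\mathbf c|_W-\kappa C_2\varsigma)\le-\varsigma\|Wy_m\|.\tag{10}$$

*Noise.* Write $Z_m-Z_{m-1}=\gamma(\mu_m+\nu_m)$, and condition on $\mathcal F_{m-1}$. Since $\|w_m\|_{\rm lag}\le C$, Lemma 2 shows that the mean of $\nu_m$ has norm at most $C\iota$, and that
$$\|u^T\nu_m\|_{L^q}\le Cq/\sqrt L\qquad\text{for every unit filter }u.$$
Each node has $L$ coordinates. By Minkowski's inequality, $\|\nu_{m,(k)}\|$ has $L^q$ norm at most $Cq$.

*One step of the potential.* Drop the index $m$. The function $\chi(x)=\sqrt{L^2+\|x\|^2}$ is convex and 1-Lipschitz, with Hessian at most $I/L$. For node $k$, put
$$\phi_k=e^{\chi(Z_{(k)})},\qquad\alpha_k=\nabla\chi(Z_{(k)}),\qquad\zeta=\gamma(\mu_{(k)}+\nu_{(k)}),$$
where $Z$ is the value before the step. Note that $y_{(k)}=\phi_k\alpha_k$. The increment $\Delta$ of $\chi$ satisfies
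$$|\Delta|\le\|\zeta\|,\qquad0\le\Delta-\alpha_k^T\zeta\le\|\zeta\|^2/(2L).$$
It follows that
$$\mathbb E\Delta\le\gamma\alpha_k^T\mu_{(k)}+C\gamma^2/L,\qquad\|\Delta\|_{L^4}\le\gamma|\alpha_k^T\mu_{(k)}|+C\gamma/\sqrt L.$$
By (6), $\gamma$ is as small a constant as we wish, so $\mathbb Ee^{2\|\zeta\|}\le C$. The inequality $e^\Delta\le1+\Delta+\Delta^2e^{|\Delta|}$ and Cauchy–Schwarz now give
$$\mathbb Ee^\Delta\le1+\gamma\alpha_k^T\mu_{(k)}+C\gamma^2(\alpha_k^T\mu_{(k)})^2+C\gamma^2/L.$$
Multiply by $\phi_k$ and sum over $k$. The quadratic terms satisfy
$$\sum_k\phi_k(\alpha_k^T\mu_{(k)})^2\le\|\mu\|\sum_k|y_{(k)}^T\mu_{(k)}|\le\|\mu\|\,|\mu|_W\|Wy\|\le C\varsigma\|Wy\|.$$
For small $\gamma$, the negative drift (10) absorbs them. Thus
$$\mathbb E[\Psi(Z_m)\mid\mathcal F_{m-1}]\le(1+C\gamma^2/L)\,\Psi(Z_{m-1}).$$

*Conclusion.* Since $N\gamma^2/L=L$ and $\Psi(0)=pe^L$, we have $\mathbb E\Psi(Z_N)\le e^{CL}$. By Markov's inequality, $\|Z_N\|_{2,\infty}\le CL$ with probability at least $1-e^{-L}$. Also,
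$$\Pi(\mathbf c-\Sigma\bar w)=\frac{Z_N}{\gamma N}-\frac1N\sum_m\nu_m.$$
The first term has $\|\cdot\|_{2,\infty}$ norm at most $C\epsilon$. For the second, take a $1/2$-net of the unit sphere of each node, with at most $p5^L$ points in total. Bernstein's inequality with $\ell=CL$ bounds it by $CL^{-1/2}\sqrt{L/N}=C\epsilon$.

Finally, $|\mathbf c-\Sigma\bar w|_W\le C$ and $g_0\le L/2$. The residual on lags $h\ge L$ therefore has norm at most $C\omega^{L/2}\le C/n$. ∎

By the first claim of Lemma 3,
$$\|u_h^{(g)}\|,\ \|a_h^{(g)}\|\le C\omega^{g+h},\qquad\|v_h^{(g)}\|,\ \|b_h^{(g)}\|\le C\omega^{|h-g|}.\tag{11}$$
By stationarity,
$$S^T\Sigma_1a^{(g)}=S^T\Sigma_1u^{(g)}-\Sigma_1u^{(g+1)},\qquad S^T\Sigma_2b^{(g)}=S^T\Sigma_2v^{(g)}-\Sigma_2v^{(g-1)}.$$
The targets in (3) cancel in both expressions; for $b^{(0)}$ this uses $S^Te_j=0$. On the events of Lemma 3, it follows that
$$\|S^T\Sigma_1a^{(g)}\|_{2,\infty}\le C\epsilon,\qquad\|S^T\Sigma_2b^{(g)}\|_{2,\infty}\le C\epsilon.\tag{12}$$

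**Lemma 4** (Transport). *Let $a$ be an $\mathcal F_N$-measurable filter on lags $0,\dots,L$. Suppose that $\|a_h\|\le C\omega^{|h-g|}$ for some $0\le g\le H$, and that $\|S^T\Sigma_la\|_{2,\infty}\le C\epsilon$. Compute $\hat a$ as in (4) from $\tilde\Sigma_{\bar l}$. With conditional probability at least $1-Ce^{-L}$,*
$$\|\hat a-U_la\|\le C\sqrt s\,\epsilon,\qquad\|\hat a-U_la\|_{2,1}\le Cs\epsilon.$$

*Proof.* Let $\bar a$ be the truncation of $U_la$ to lags at most $L$. Since $\omega>\rho_1$, the filter $U_la$ satisfies the same decay bound as $a$. So $U_la-\bar a$ has norm at most $C/n$ and is supported on $J$. It suffices to bound $\delta=\hat a-\bar a$, which lives on lags $1,\dots,L$.

*The gradient.* By (7), $\Sigma_{\bar l}U_l=U_{\bar l}^T\Sigma_l$. Hence
$$\delta^T\tilde\Sigma_{\bar l}\bar a=\delta^T(\tilde\Sigma_{\bar l}-\Sigma_{\bar l})\bar a+\delta^T\Sigma_{\bar l}(\bar a-U_la)+(\delta+Q_{\bar l}\delta)^T\Sigma_la.$$
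Since $\|\bar a\|_{\rm lag}\le C$, inequality (9) and the net argument of Lemma 3 bound the first term by $C\epsilon\|\delta\|_{2,1}$. The second is at most $C\|\delta\|/n$. In the third, $\delta+Q_{\bar l}\delta$ vanishes at lag zero, so the hypothesis and (8) apply. Altogether,
$$|\delta^T\tilde\Sigma_{\bar l}\bar a|\le C\epsilon\,(\|\delta\|_{2,1}+\sqrt s\|\delta\|).$$

*The basic inequality.* The correction $\bar a-a$ is feasible in (4) and is supported on $J$. Thus
$$\|\bar a-a\|_{2,1}-\|\hat a-a\|_{2,1}\le2\sqrt s\|\delta\|-\|\delta\|_{2,1}.$$
Choose $C_3$ so that $\tau\ge2C\epsilon$. Optimality in (4) then gives
$$\tfrac12\delta^T\tilde\Sigma_{\bar l}\delta+\tfrac\tau2\|\delta\|_{2,1}\le3\tau\sqrt s\|\delta\|.\tag{13}$$
In particular, $\|\delta\|_{2,1}\le6\sqrt s\|\delta\|$.

*Curvature.* Consider unit filters $u,v$ on lags $1,\dots,L$, each supported on at most $s$ nodes. Since $\|v\|_{\rm lag}\le\sqrt L$, the right side of (9) is at most $Cq$. A $1/4$-net of such pairs has at most $(p^s9^{sL})^2$ points. By Bernstein's inequality, with probability at least $1-e^{-L}$,
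$$\sup_{u,v}|u^T(\tilde\Sigma_{\bar l}-\Sigma_{\bar l})v|\le C\sqrt{sL/N}.$$
By (6), this is at most $\kappa/49$.

Sort the nodes by decreasing $\|\delta_{(k)}\|$, and split $\delta$ into consecutive pieces of $s$ nodes. The norms of the pieces sum to at most $\|\delta\|+\|\delta\|_{2,1}/\sqrt s\le7\|\delta\|$. Therefore $\delta^T\tilde\Sigma_{\bar l}\delta\ge\kappa\|\delta\|^2$. Substituting into (13) proves both bounds. ∎

Let $\mathcal E\in\mathcal F_{2N}$ be the event that Lemmas 3 and 4 succeed for all nodes and all $g$. For large $C_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-(np)^{-5}$. Let $Y_m^\circ$ be $Y_m$ computed from $\Sigma_l^{\circ(2N+m)}$.

**Lemma 5** (Expansion). *On $\mathcal E$, conditionally on $\mathcal F_{2N}$, the variables $Y_m^\circ$ are i.i.d., and for $q\ge2$,*
$$|\mathbb EY_m^\circ-\theta|\le CB_\psi s\epsilon^2,\qquad\|Y_m^\circ-\mathbb EY_m^\circ\|_{L^q}\le\frac{Cq}{\sqrt L}\big(\|\psi\|+B_\psi\sqrt s\,\epsilon\big).$$

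*Proof.* Independence follows from Appendix B. By the triangle inequality, we may take $\psi'=0$.

*Bias.* Telescoping gives
$$e_i=\sum_{g<h}S^ga^{(g)}+S^hu^{(h)},\qquad v^{(r)}=\sum_{g\le r}S^{r-g}b^{(g)}.$$
We have $R_{h,ij}=-(S^he_j)^TQ_1e_i$, and $Q_1S^hu^{(h)}$ vanishes at lag $h$. Hence
$$R_{h,ij}=\sum_{g+r=h-1}(S^{r+1}e_j)^T(a^{(g)}-U_1a^{(g)}).\tag{14}$$
Put $\delta_a=\hat a^{(g)}-U_1a^{(g)}$ and $\delta_v=\hat v^{(r)}-U_2v^{(r)}$. Lemma 4 and the second telescoping identity give
$$\|\delta_a\|_{2,1}\le Cs\epsilon,\qquad\|\delta_v\|_{2,1}\le C(r+1)s\epsilon,\qquad\|\delta_v\|\le C(r+1)\sqrt s\,\epsilon.$$
By (7),
$$(Sv^{(r)})^T\Sigma_2U_1a^{(g)}=(SU_2v^{(r)})^T\Sigma_1a^{(g)}.$$
Also $\delta_a=SS^T\delta_a$, because $\delta_a$ vanishes at lag zero. The conditional mean of the $(g,r)$ term of (5), minus the $(g,r)$ term of (14), is therefore exactly
$$(\Sigma_2v^{(r)}-S^re_j)^TS^T\delta_a-\delta_v^TS^T\Sigma_1a^{(g)}.$$
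By Lemma 3 and (12), this is at most $C(r+1)s\epsilon^2$ in absolute value. Summing over $g+r=h-1$ gives $Ch^2s\epsilon^2$, which proves the first bound.

*Fluctuation.* Write $E_l=\Sigma_l^{\circ(2N+m)}-\Sigma_l$, and define
$$V_g=\sum_r\psi_{g+r+1}v^{(r)},\qquad\hat V_g=\sum_r\psi_{g+r+1}\hat v^{(r)}.$$
Then
$$Y_m^\circ-\mathbb EY_m^\circ=\sum_g(SV_g)^TE_2\hat a^{(g)}-\sum_g(S\hat V_g)^TE_1a^{(g)}.$$
By (11) and Young's inequality, $\|V_g\|\le C\|\psi\|$. The bound on $\delta_v$ then gives
$$\|\hat V_g\|\le C(\|\psi\|+B_\psi\sqrt s\,\epsilon).$$
Since $\|a^{(g)}\|_{\rm lag}\le C\omega^g$, inequality (9) bounds the second sum as required.

In the first sum, write $\hat a^{(g)}=\bar a^{(g)}+\delta^{(g)}$ as in Lemma 4. By (8), $\|\bar a^{(g)}\|_{\rm lag}\le C\omega^g$, so these terms contribute at most $Cq\|\psi\|/\sqrt L$. For the remaining terms, apply (9) with $\|\delta^{(g)}\|\le C\sqrt s\,\epsilon$ and $\|v^{(r)}\|_{\rm lag}\le C$. They contribute at most
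$$\frac{Cq\sqrt s\,\epsilon}{\sqrt L}\sum_hh|\psi_h|.\qquad∎$$

**Proof of Theorem 4.** By Lemma 5 and Bernstein's inequality, on $\mathcal E$ and with conditional probability at least $1-2e^{-\ell}$,
$$|\hat\theta-\theta|\le C(\|\psi\|+B_\psi\sqrt s\,\epsilon)\sqrt{\ell/n}+CB_\psi s\epsilon^2.$$
Since $\ell\le L$ and $\epsilon^2\asymp L/n$, part 1 follows. The failure of $\mathcal E$ and the modification in Appendix B together have probability at most $(np)^{-4}$.

For part 2, condition on any sequence of outcomes in $\mathcal E$. The bias is $o(n^{-1/2})$. The variables $\sqrt L(Y_m^\circ-\mathbb EY_m^\circ)$ have bounded fourth moments. Pass to a subsequence along which their variance tends to some $\sigma_0^2\ge0$.

We have $N\to\infty$ and $n/(NL)\to12$. The central limit theorem and Chebyshev's inequality give
$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,12\sigma_0^2),\qquad n\hat\sigma^2\to\max(1,12\sigma_0^2)\ \text{ in probability}.$$
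Both claims therefore hold along every such subsequence. They hold uniformly over $\mathcal E$, and hence unconditionally. ∎

**Proof of Theorem 2.** Theorem 4 bounds the errors of $\hat R_{1,kj}$ and $\hat R_{2,ij}$ by $Cr_n(\ell)$. Now take the weights $\cos((h-1)\lambda)$ and $\sin((h-1)\lambda)$, for which $\|\psi\|\le\sqrt H$ and $B_\psi\le H^3$. The omitted lags contribute at most $C/n$. So the numerator of $\hat G_{ik}$ has error at most $Cr_n'(\ell)$.

If $|\hat R_{1,kj}-d|\le|d|/2$, division and (2) give the stated bounds. Otherwise $|d|\le Cr_n(\ell)$, and the bounds hold because the estimates and their targets lie in the disc of radius $K'$.

For the uniform statement, note that the exceptional event of probability $(np)^{-4}$ is the same for all entries and weights. The supremum of a polynomial of degree at most $H$ on the unit circle is at most twice its maximum over $8H$ equally spaced points. Apply a union bound over these points and all pairs of nodes, with $\ell=L$. ∎

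**Proof of Theorem 1.** Suppose two systems have the same $f_1,f_2$, with transport operators $U_1$ and $U_1'$. By (7), $V=U_1'U_1^{-1}$ satisfies $V^T\Sigma_2V=\Sigma_2$. It also commutes with $S$ and preserves the lag-zero coefficient.

Given a filter $u$, let $w$ be the unique minimizer of $w^T\Sigma_2w$ subject to $w_0=u_0$. The filter $Vw$ is also a minimizer, so $Vw=w$. Writing $u=w+Su'$, we get
$$(V-I)u=S(V-I)u'.$$
By iteration, $(V-I)u$ lies in the range of $S^h$ for every $h$, so it is zero. Thus $U_1=U_1'$, and $R$ is determined.

For a lag-one change $zD_0$ among recorded nodes, $R_1=D_0$, and $R(z)$ is the recorded part of $zG(z)D_0$. Linearity proves part 1.

For part 2, choose a unit vector $w\in\mathbb R^p$ with $w\perp\mathcal V$ and $w^Tv\neq0$, padded with zeros at hidden nodes. Put $M(z)=I-(\rho/2)z\,e_1w^T$. In every condition, replace $\mathcal A_l$ by $M\mathcal A_l$ and $\eta_l$ by $M(\mathsf B)\eta_l$.

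The sample paths are unchanged. The changes are also the same, because $MD=D$. The coefficients of $M^{-1}$ are bounded by $(\rho/2)^h$, so the assumptions hold with a larger $K$. However, $A$ becomes $A+(\rho/2)e_1w^T$, which changes $Av$. ∎

**Proof of Corollary 1.** At $\vartheta=A_{ik}$, the tested quantity is zero by (2). Theorem 4 therefore gives the coverage.

The sample standard deviation is a seminorm, so $\hat\sigma=O_P(n^{-1/2})$ uniformly over $|\vartheta|\le K'$. Uniformly over the same range,
$$\hat R_{2,ij}-\vartheta\hat R_{1,kj}=d(A_{ik}-\vartheta)+O_P(n^{-1/2}).$$
This gives the diameter.

For the frequency response, replace $R_{2,ij}$ by the real or imaginary part of $\sum_{h\le H}R_{h,ij}e^{-\mathrm i(h-1)\lambda}$, and normalize by $\sqrt{H+K'^2}$. Then $B_\psi\le CH^{5/2}$. The truncation error is $O(1/n)$, which does not affect the limit in Theorem 4. ∎

**Proof of Corollary 2.** Apply (1) to the third condition, whose response matrix is $d'z\,\mathbf g\,e_{j'}^T$. The Sherman–Morrison formula gives $T$.

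The quantity $(1-d'z\,\mathbf g_{j'})^{-1}=T_{j'j'}$ is bounded by Assumption 1. Each entry of $f_3$ is therefore a locally Lipschitz function, with constant $C$, of at most three entries of $\mathbf g$ and four entries of $f_1$. Theorem 2 controls the former.

For the latter, use
$$\hat f_{1,ii'}(\lambda)=\frac1{2\pi}\sum_{|h|\le H}e^{-\mathrm ih\lambda}(S^{H-h}e_i)^T\hat\Sigma_1S^He_{i'}.$$
Inequality (9), Bernstein's inequality and a frequency grid bound its error uniformly by $C\sqrt{LH/n}$. Since $|d|\le2K$, the result follows. ∎

## D LOWER BOUNDS

**Proof of Theorem 3.** All systems below have $P=p$ and
$$x_{k,t}=\mathbf 1\{l=2\}\,d\,x_{j,t-1}+\xi_{k,t}.$$
In the null system there are no other connections, and the inputs are independent standard white noises.

We construct alternatives whose law, or mixture of laws, is within total variation $0.27$ of the null. By Le Cam's two-point argument, every estimator then errs by at least half the separation, with probability at least $1/3$, under one of the systems. All the networks are acyclic with paths of at most two edges, and they satisfy the assumptions for $K\ge K_0(\rho)$.

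*The parametric terms.* Add a connection $\alpha(z)=\sum_{h\ge1}\alpha_hz^h$ from $k$ to $i$ in both conditions, and set
$$\eta_{i,t}=\xi_{i,t}-\alpha(\mathsf B)\xi_{k,t}.$$
The baseline law is unchanged. In condition 2, $x_{i,t}=\xi_{i,t}+d\,\alpha(\mathsf B)x_{j,t-1}$. Conditioning on the path of $x_j$ bounds the Kullback–Leibler divergence by $nd^2\sum_h\alpha_h^2/2$. In both choices below this is at most $1/32$, so the total variation is at most $1/8$.

For $A_{ik}$, take $\alpha(z)=z\min\{1,(4|d|\sqrt n)^{-1}\}$. This gives the first term of part 1.

For part 2, let $H_0=\lfloor\log n/(4\log(1/\rho))\rfloor$, which is at least 2 by (6). Take
$$\alpha_h=\frac{\cos(h\lambda)}{4|d|\sqrt{nH_0}},\qquad1\le h\le H_0.$$
Since $|d|\ge n^{-1/4}$, we have $|\alpha_h|\le\rho^h$. Here $G_{ik}=\alpha$. The inequality $\cos^2x+\cos^22x\ge7/16$ gives $\sum_{h\le H_0}\cos^2(h\lambda)\ge cH_0$. Thus
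$$\operatorname{Re}G_{ik}(e^{-\mathrm i\lambda})\ge c|d|^{-1}\sqrt{H_0/n}.$$

*The sparsity term.* For $s=1$, this term is dominated by $n^{-1/2}$ under (6). For $s\ge2$, we use a sparse mixture in the style of Ren et al. (2015) and Cai and Guo (2017).

Put $s'=s-1$ and $p'=p-3$. Let $w_t$ collect the $p'$ nodes other than $i,j,k$. Let $u\in\mathbb R^{p'}$ equal $\mu>0$ on a uniformly random set of $s'$ coordinates, and zero elsewhere, where
$$\varrho:=s'\mu^2=\min\Big\{\frac{|d|}8,\ \frac{s'\log(1+p'/(4s'^2))}{8(n+2)}\Big\}.$$
In both conditions, let $(x_{j,t},w_t)$ be Gaussian white noise with $\operatorname{Var}(x_{j,t})=1$, $\operatorname{Cov}(w_t)=I$ and $\operatorname{Cov}(w_t,x_{j,t})=u$.

Give node $i$ the following incoming connections:

- from $k$ at lag one, the weight $\alpha_1=-2\varrho/((1-\varrho)d)$, which satisfies $|\alpha_1|\le1$;
- from $j$ at lag two, the weight $\varrho/(1-\varrho)$;
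- from $w$ at lag two, the weights $(-1)^lu/(1-\varrho)$.

Let its input be $\sigma\xi_{i,t}-\alpha_1\xi_{k,t-1}$, with $\sigma^2=1-\varrho/(1-\varrho)$. There are $s$ sources, and $j$ still probes $k$ with strength $d$. Substitution gives
$$x_{i,t}=(-1)^l\,\frac{u^T(w_{t-2}-u\,x_{j,t-2})}{1-\varrho}+\sigma\xi_{i,t}.$$
The vectors $(x_{i,t+2},x_{j,t},w_t)$ are therefore i.i.d. $\mathcal N(0,I+E_u)$, where
$$E_u=\begin{pmatrix}0&vu^T\\uv^T&0\end{pmatrix},\qquad v=((-1)^l,1)^T,\qquad\|E_u\|\le\tfrac12.$$
Under the null they are i.i.d. $\mathcal N(0,I)$. The data in each condition are obtained from $n+2$ such vectors and the independent noise $\xi_k$, by a map that is the same under all hypotheses.

For one vector, the null expectation of the product of two likelihood ratios is
$$\det(I-E_uE_{u'})^{-1/2}=(1-2u^Tu')^{-1}.$$
Let $O$ be the overlap of the supports of two independent copies $u,u'$. Its moment generating function is at most that of a $\mathrm{Binomial}(s',s'/p')$ variable (Hoeffding, 1963). Since $2\mu^2O\le1/4$,
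$$1+\chi^2\le\mathbb E(1-2\mu^2O)^{-2(n+2)}\le\mathbb Ee^{8(n+2)\mu^2O}\le\exp\Big\{\frac{s'^2}{p'}\big(e^{8(n+2)\mu^2}-1\big)\Big\}\le e^{1/4}.$$
The total variation is thus at most $\frac12\sqrt{e^{1/4}-1}<0.27$.

Under the null, $A_{ik}=0$. Under every alternative, $A_{ik}=\alpha_1$, and
$$|\alpha_1|\ge\frac{2\varrho}{|d|}\ge c\min\Big\{1,\ \frac{s\log(1+p/s^2)}{|d|\,n}\Big\}.$$
Taking the larger of this bound and the parametric one proves part 1. ∎
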